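\documentclass[11pt,oneside,leqno]{article}
\usepackage{amsthm,amsmath,amssymb,tikz}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bsrc}{\beta^{\circ}}
\newcommand{\btgt}{\beta^{*}}
\newcommand{\bini}{\tilde{\beta}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\tr}{tr}

\title{Initial Estimators, Source Data, and the Gap Between Them:\\
An Exact High-Dimensional Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
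The Adaptive Lasso, the Transfer Lasso, and their combination see the source sample only through an initial estimator. We determine the limit of all methods of this kind for Gaussian linear regression with a known prior, when both sample sizes are proportional to the dimension $p$. The source may release any summary that discloses a vanishing amount of information per entry of its design matrix, and computation is unrestricted. We prove that what can be transferred is one Gaussian observation of the source parameter. Its covariance is the classical least squares covariance, with the noise variance replaced by the Bayes prediction error. An initial estimator reproduces this observation up to contiguity at any slightly larger variance. Conversely, every summary can be simulated from it up to relative entropy $o(p)$. This yields the exact optimal risk on the target, allowing for correlated features and for different source and target parameters. The loss relative to the source data can be unbounded. For a common parameter with $s$ nonzero coefficients, stable recovery is possible from the source data once $m+n>s$, whereas with an initial estimator the threshold is $\max(m,n)>s$.
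\end{abstract}

\section{Introduction}

We study a source regression with $m$ observations and a target regression with $n$ observations,
\begin{align}
\tilde y=\tilde X\bsrc+\tilde\varepsilon,\qquad y=X\btgt+\varepsilon,\qquad \bsrc,\btgt\in\R^p.
\end{align}
The aim is to estimate $\btgt$. The analyst holds $(X,y)$, but receives from the source only an initial estimator $\bini$.

A broad family of methods for this problem minimizes
\begin{align}
\|y-X\beta\|^2+\lambda\sum_j\frac{|\beta_j|}{|\bini_j|^{\gamma_1}}
+\eta\sum_j|\bini_j|^{\gamma_2}\,|\beta_j-\bini_j|.
\label{eq:atl}
\end{align}
The case $\eta=0$ is the \textit{Adaptive Lasso}~\cite{zou}, and the case $\gamma_1=\gamma_2=0$ is the \textit{Transfer Lasso}~\cite{tf20}. The general case is the \textit{Adaptive Transfer Lasso} of Takada and Fujisawa~\cite{tf23}. They point out that these methods do not need the source data. Their main theory takes $p$ fixed and assumes that $\sqrt m(\bini-\btgt)$ converges in law. They compare several initial estimators by simulation, and they leave high dimensions and misspecified initial estimators as open directions.

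When $p$ is fixed and the feature covariance is known, nothing is lost by withholding the source data, because least squares is asymptotically sufficient. When $p$ is comparable to $m$, the usual sufficient statistic contains $\tilde X^\top\tilde X$ and is as large as the data. Three questions then come before any choice of penalty.
\begin{enumerate}
\item Which initial estimator should the source release? Does the answer depend on the target?
\item What is the smallest risk over all initial estimators and all ways of using them, when $\bsrc$ may differ from $\btgt$?
\item How much is lost in comparison with access to the source data?
\end{enumerate}

We answer them for Gaussian designs and for priors with a concentration property.
\begin{enumerate}
\item Let $\Sigma$ be the covariance of a source feature vector, and let $v$ be the Bayes prediction error of the source problem. There is an initial estimator that behaves as a draw from
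\begin{align}
\N\bigl(\bsrc,\ v\,\Sigma^{-1}/m\bigr),
\label{eq:intro}
\end{align}
even when $m<p$. To leading order, every summary with $o(mp)$ bits is a degraded version of this draw (Theorem~\ref{thm:equiv}). The estimator does not depend on the target.
\item The optimal risk is obtained from two successive one-dimensional minimizations (Theorem~\ref{thm:risk}).
\item When the two problems share their parameter, a source observation is weighted by the inverse prediction error of the source alone. With the source data, it would be weighted by the inverse prediction error of the pooled fit (Corollary~\ref{cor:price}). At low noise, this turns a threshold on $m+n$ into a threshold on $\max(m,n)$ (Corollary~\ref{cor:phase} and Figure~\ref{fig:phase}).
\end{enumerate}

Section 2 reviews earlier work. Section 3 characterizes what an initial estimator can carry, and Section 4 derives the optimal risk and the phase diagram. Sections 5 and 6 contain a discussion and conclusions. The proofs are collected in the Appendix.

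\subsection*{Notations}
We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$, and $\|\cdot\|_F$ for the Euclidean, operator, and Frobenius norms. Mutual information $I(\cdot\,;\cdot)$ and relative entropy $\KL$ are in nats. The letters $N,N',N_0$ denote standard Gaussian variables or vectors, independent of everything else. Limits are taken as $p\to\infty$. Laws $P_p$ are \textit{contiguous} to laws $Q_p$ if $Q_p(\Omega_p)\to0$ implies $P_p(\Omega_p)\to0$. This relation is transitive and is preserved by Markov kernels. We also use the inequality
\begin{align}
P(\Omega)\log\{1/Q(\Omega)\}\le \KL(P\|Q)+\log2 .
\label{eq:fano}
\end{align}

\section{Literature Review}

\subsection{Methods Based on an Initial Estimator}

Error bounds for $\ell_1$ shrinkage toward a source estimate appear in \cite{bastani,tf20}. Minimax rates with access to the source data are given in \cite{licaili}. Okajima and Obuchi~\cite{okajima} use the nonrigorous replica method to predict the exact risk of a two-stage Lasso that combines reweighting and shrinkage. Recent work treats fine-tuning from a pretrained support~\cite{decleves} and safe shrinkage toward summary statistics~\cite{wanglin}. These results concern particular procedures or rates. To our knowledge, the exact optimum over both the released summary and its use has not been determined in this regime.

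\subsection{Bayes Risk for a Single Sample}

For a function $f$ on $[0,\infty)$, $\delta,\sigma>0$, and $\rho\ge0$, define the potential
\begin{align}
\Phi(\rho;f,\delta,\sigma)=f\Bigl(\frac{\delta}{\sigma^2+\rho}\Bigr)+\frac\delta2\,\ell_\sigma(\rho),
\qquad
\ell_\sigma(\rho)=\log\Bigl(1+\frac{\rho}{\sigma^2}\Bigr)-\frac{\rho}{\sigma^2+\rho}.
\label{eq:potential}
\end{align}
Consider $\delta p$ observations with $\N(0,I/p)$ features, noise variance $\sigma^2$, and bounded i.i.d.\ coefficients. Put $f(t)=I(\beta_1;\sqrt t\beta_1+N)$. The mutual information per coordinate tends to $\min\Phi$, and the Bayes risk tends to the minimizer when it is unique. This was predicted in \cite{tanaka,guoverdu} and proved in \cite{reeves,barbier}.

We need a version with dependent coordinates and side information, and we prove it in Lemma~\ref{lem:formula}. That proof combines known ideas: the row-by-row analysis of \cite{reeves}, the adaptive interpolation of \cite{barbiermacris,barbier}, and the Hamilton--Jacobi viewpoint of \cite{mourrat}. Our results give the two terms of \eqref{eq:potential} separate meanings. The first is the information that a summary can carry, and the second is available only with the design matrix.

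\subsection{Other Related Work}

Three further lines of work are close to ours.

(I) Debiased estimators are known to resemble Gaussian observations, either coordinatewise or through Lipschitz test functions~\cite{javanmard,cmw}. The decoupling principle of \cite{guoverdu} is a Bayesian counterpart. Our construction iterates the familiar debiasing step with sample splitting, and it gives contiguity of the entire vector. We also prove a converse, which says that no summary does better.

(II) Lower bounds under communication or memory constraints include \cite{braverman,dagan,sharan,garg,openai}. The closest to our work is that of Dagan, Kur, and Shamir~\cite{dagan}. They show that approximately solving a linear system in one pass can require order $p^2$ bits, which anticipates a gap between summaries and data. These works determine orders of magnitude, whereas we identify the limiting experiment and the exact risk.

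(III) Our converse draws many nearly orthogonal samples from the posterior. Subag~\cite{subag} used such families to identify the correction term in the TAP free energy of spin glasses. Controlling a covariance by a weak Gaussian observation is also a known device; see \cite{eldan}.

\section{Asymptotic Properties for Initial Estimators}

The following assumptions are in force for the rest of the paper.

\begin{assumption}\label{as:design}
We have $m/p\to\tilde\delta\in(0,\infty)$ and $n/p\to\delta\in(0,\infty)$. The rows of $\tilde X$ and $X$ are i.i.d.\ $\N(0,\tilde C/p)$ and $\N(0,C/p)$, where $\tilde C$ and $C$ are known positive definite matrices of bounded operator norm. The noise variables are i.i.d.\ $\N(0,\tilde\sigma^2)$ and $\N(0,\sigma^2)$ with known $\tilde\sigma,\sigma>0$. The designs, the noise vectors, and the pair $(\bsrc,\btgt)$ are independent.
\end{assumption}

\begin{assumption}\label{as:prior}
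The pair $(\bsrc,\btgt)$ has a known law, supported in the ball of radius $K\sqrt p$ about the origin. For every $\zeta>0$ there is $c>0$ such that, for all large $p$ and all $1$-Lipschitz $\phi:\R^{2p}\to\R$,
\[
P\bigl(|\phi(\bsrc,\btgt)-\E\phi(\bsrc,\btgt)|\ge\zeta\sqrt p\bigr)\le e^{-cp}.
\]
\end{assumption}

Assumption~\ref{as:prior} holds if the pairs $(\bsrc_j,\btgt_j)$ are independent and uniformly bounded, by concentration in Hamming distance~\cite{ledoux}. Their joint laws are arbitrary, so coefficients may be kept, changed, removed, or added. The concentration property is also preserved by Lipschitz maps.

For $\gamma>0$, define the \textit{Gaussian observation}
\[
G_\gamma=\bsrc+\gamma^{-1/2}\tilde C^{-1/2}N_0 .
\]

\begin{assumption}\label{as:unique}
The limit $\tilde f(\gamma)=\lim I(\bsrc;G_\gamma)/p$ exists for all $\gamma$, and $\Phi(\cdot\,;\tilde f,\tilde\delta,\tilde\sigma)$ has a unique minimizer $\tilde\rho$.
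\end{assumption}

The limit always exists along a subsequence, because the functions involved are uniformly Lipschitz. Uniqueness fails for at most countably many $\tilde\delta$ (Lemma~\ref{lem:formula}). We put
\begin{align}
\gamma^*=\frac{\tilde\delta}{\tilde\sigma^2+\tilde\rho}.
\end{align}

\begin{definition}[Source-Free Summary]
A possibly randomized function $M=M_p$ of $(\tilde X,\tilde y)$, with values in a standard Borel space, is a \textit{source-free summary} if
\[
I(M;\tilde X)=o(mp).
\]
\end{definition}

This class contains every vector in $\R^p$ stored with $o(p)$ bits per coordinate. Some limit on precision is necessary, since one real number can encode the whole sample. A summary may contain $p^{0.99}$ different estimators with $O(\log p)$ bits per coordinate. It may also be an $\epsilon$-differentially private release of any size with $\epsilon=o(p)$, since then $I(M;\tilde X)\le I(M;\tilde X,\tilde y\mid\bsrc)\le m\epsilon$.

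\subsection{Information in the Source Data and in a Summary}

\begin{lemma}[Bayes Risk for Source Data]\label{lem:source}
We have
\begin{align*}
\frac1p\,\E\bigl\|\tilde C^{1/2}(\bsrc-\E[\bsrc\mid\tilde X,\tilde y])\bigr\|^2&\to\tilde\rho,\\
\frac1p\,I(\bsrc;\tilde X,\tilde y)&\to\tilde f(\gamma^*)+\frac{\tilde\delta}2\,\ell_{\tilde\sigma}(\tilde\rho).
\end{align*}
\end{lemma}
\begin{proof}See Appendix~\ref{pf:source}.\end{proof}

Thus $\tilde\sigma^2+\tilde\rho$ is the limiting Bayes prediction error, and $G_{\gamma^*}$ is the observation \eqref{eq:intro}.

\begin{theorem}[Transferable Information]\label{thm:info}
Every source-free summary satisfies
\[
\limsup\frac1p\,I(\bsrc;M)\le\tilde f(\gamma^*).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{pf:info}.\end{proof}

The idea is as follows. Two posterior samples both fit $\tilde y$, so $\tilde X$ is unusually small along their difference. Each of $q=o(p)$ samples therefore reveals about $m\ell_{\tilde\sigma}(\tilde\rho)/2$ new nats about $\tilde X$. For large $q$, the total far exceeds $I(M;\tilde X)$. Hence each sample shares at least this much information with the data even after $M$ is given.

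\subsection{Equivalence with a Gaussian Observation}

Our main result strengthens this bound to a comparison of experiments in both directions.

\begin{theorem}[Gaussian Equivalence]\label{thm:equiv}\leavevmode\\
(i) For every $\gamma\in(0,\gamma^*)$ there is a source-free summary $\bini\in\R^p$, with $I(\bini;\tilde X,\tilde y)=O(p)$, such that the law of $(\bsrc,\bini)$ is contiguous to the law of $(\bsrc,G_\gamma)$. Its construction uses nothing about the target.\\
(ii) For every source-free summary $M$ there is a randomized function $M'$ of $G_{\gamma^*}$ such that
\[
\KL\bigl(P_{\bsrc,M}\,\|\,P_{\bsrc,M'}\bigr)=o(p).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{pf:equiv}.\end{proof}

\begin{corollary}[Arbitrary Target Tasks]\label{cor:task}
Consider any target parameter and target data that are conditionally independent of the source sample given $\bsrc$, and any criterion of success for a decision about that parameter.\\
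(i) Suppose that a rule based on the target data and $G_\gamma$, for some fixed $\gamma<\gamma^*$, succeeds with probability tending to one. Then so does the same rule with $\bini$ in place of $G_\gamma$.\\
(ii) Suppose that every randomized rule based on the target data and $G_{\gamma^*}$ succeeds with probability at most $e^{-cp}$, for some $c>0$. Then every rule based on the target data and a source-free summary succeeds with probability tending to zero.
\end{corollary}
\begin{proof}
Generating the target from $\bsrc$ by the same kernel under both laws preserves contiguity and relative entropy. Apply Theorem~\ref{thm:equiv}, together with \eqref{eq:fano} for (ii).
\end{proof}

The target in Corollary~\ref{cor:task} need not be Gaussian or linear. Takada and Fujisawa begin by assuming a limit law for the initial estimator. Theorem~\ref{thm:equiv} identifies the best law that can take this role in high dimensions.

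\section{Beyond Particular Regularizers}

\subsection{Optimal Risk with an Initial Estimator}

We measure the excess prediction error
\[
L(\hat\beta)=\frac1p\|C^{1/2}(\hat\beta-\btgt)\|^2 .
\]
Passing to a subsequence if necessary, let
\begin{align}
f(t)=\lim\frac1p\,I\bigl(\btgt;\sqrt t\,C^{1/2}\btgt+N\bigm|G_{\gamma^*}\bigr).
\end{align}
For i.i.d.\ pairs and $C=\tilde C=I$, both $\tilde f$ and $f$ are mutual informations between scalar variables. Let $\underline\rho$ and $\overline\rho$ be the smallest and largest minimizers of $\Phi(\cdot\,;f,\delta,\sigma)$.

\begin{theorem}[Optimal Risk without Source Data]\label{thm:risk}
Fix $\zeta>0$.\\
(i) For every source-free summary $M$ and every estimator $\hat\beta(M,X,y)$,
\[
P\bigl(L(\hat\beta)\ge\underline\rho-\zeta\bigr)\to1 .
\]
(ii) Let $\bini$ be as in Theorem~\ref{thm:equiv}, with $\gamma$ close enough to $\gamma^*$. Some estimator $\hat\beta(\bini,X,y)$ with bounded loss satisfies
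\[
P\bigl(L(\hat\beta)\le\overline\rho+\zeta\bigr)\to1 .
\]
(iii) For all but countably many $\delta$ we have $\underline\rho=\overline\rho$. In that case, (ii) holds for the posterior mean of $\btgt$ computed as if $\bini$ were $G_\gamma$.
\end{theorem}
\begin{proof}See Appendix~\ref{pf:risk}.\end{proof}

The lower bound covers \eqref{eq:atl} with any source-free initial estimator and any tuning rule. It covers nonconvex and computationally unbounded methods equally.

\subsection{Comparison with Access to the Source Data}

\begin{corollary}[Price of Withholding Source Data]\label{cor:price}
Let $\bsrc=\btgt$ have i.i.d.\ coordinates from a fixed bounded nondegenerate law, and let $C=\tilde C=I$ and $\tilde\sigma=\sigma$. Put $\mmse(t)=\E\operatorname{Var}(\btgt_1\mid\sqrt t\btgt_1+N)$. Suppose that $\Phi(\cdot\,;f,\delta,\sigma)$ and $\Phi(\cdot\,;\tilde f,\tilde\delta+\delta,\sigma)$ have unique minimizers $\rho_{\rm free}$ and $\rho_{\rm pool}$. These are the optimal risks without and with the source data. They satisfy $\rho_{\rm pool}<\rho_{\rm free}<\tilde\rho$ and
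\begin{align}
\rho_{\rm free}&=\mmse\Bigl(\frac{\tilde\delta}{\sigma^2+\tilde\rho}+\frac{\delta}{\sigma^2+\rho_{\rm free}}\Bigr),\label{eq:free}\\
\rho_{\rm pool}&=\mmse\Bigl(\frac{\tilde\delta}{\sigma^2+\rho_{\rm pool}}+\frac{\delta}{\sigma^2+\rho_{\rm pool}}\Bigr).\label{eq:pool}
\end{align}
\end{corollary}
\begin{proof}See Appendix~\ref{pf:price}.\end{proof}

To see how large the gap can be, we take a sparse model in which the source may be misspecified. Let $C=\tilde C=I$ and $\tilde\sigma=\sigma$. Let $U$ and $U'$ be independent and uniform on $[-1,1]$. The pairs $(\bsrc_j,\btgt_j)$ are i.i.d., and are distributed as
\begin{align}
(0,0),\quad(U,U),\quad(U,0),\quad(0,U),\quad(U,U')
\label{eq:types}
\end{align}
with probabilities $\pi_1,\dots,\pi_5$. These are the inactive, invariant, removed, added, and changed coefficients. Put
\[
\tilde\kappa=\pi_2+\pi_3+\pi_5,\qquad\kappa=\pi_2+\pi_4+\pi_5,\qquad\kappa_0=\pi_4+\pi_5 .
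\]
Thus $\tilde\kappa$ and $\kappa$ are the active fractions of the source and the target, and $\kappa_0$ is the fraction that is active in the target but not invariant.

\begin{corollary}[Phase Diagram]\label{cor:phase}
In the model \eqref{eq:types}, put $d=\kappa_0$ if $\tilde\delta>\tilde\kappa$, and $d=\kappa$ if $\tilde\delta<\tilde\kappa$. Let $\sigma\to0$ outside the countable set where Assumption~\ref{as:unique} fails.\\
(i) If $\delta>d$, then $\overline\rho=O(\sigma^2)$.\\
(ii) If $\delta<d$, then $\underline\rho$ stays bounded away from zero.\\
(iii) If $\bsrc=\btgt$ and $\tilde\delta+\delta>\kappa$, then the optimal risk with the source data is $O(\sigma^2)$.
\end{corollary}
\begin{proof}See Appendix~\ref{pf:phase}.\end{proof}

A source above its own threshold removes all invariant coefficients from the sample requirement of the target. A source below its threshold does not reduce that requirement at all, whatever summary it releases. For example, if $\bsrc=\btgt$ and $\tilde\delta=\delta=0.99\kappa$, then the ratio of the two optimal risks grows at least like $\sigma^{-2}$.

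\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=3,font=\small]
\fill[gray!45] (0,0)--(1,0)--(0,1)--cycle;
\fill[gray!15] (1,0)--(1,1)--(0,1)--cycle;
\draw (1,0)--(0,1)--(1,1)--cycle;
\draw[->] (0,0)--(1.45,0) node[right]{$m/p$};
\draw[->] (0,0)--(0,1.35) node[above]{$n/p$};
\node[below] at (1,0){$\kappa$};
\node[left] at (0,1){$\kappa$};
\node at (0.3,0.3){(c)};
\node at (0.7,0.7){(b)};
\node at (1.2,1.15){(a)};
\end{tikzpicture}
\caption{Phase diagram for $\bsrc=\btgt$. Risk $O(\sigma^2)$ is attainable with an initial estimator in (a). In (b) it is attainable with the source data but with no source-free summary. In (c) it is unattainable.}
\label{fig:phase}
\end{figure}

\section{Discussion}

\subsection{Prior Distribution}

Takada and Fujisawa interpret \eqref{eq:atl} as a prior for $\btgt_j$ given $\bini_j$. Theorem~\ref{thm:risk} identifies an optimal prior. In the model \eqref{eq:types}, put $\varphi(z)=e^{-\gamma z^2/2}$ and $\bar\varphi(z)=\E\varphi(z-U)$. Up to normalization, this prior has an atom at zero of mass $\pi_1\varphi(\bini_j)+\pi_3\bar\varphi(\bini_j)$, and the density
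\[
\tfrac12\bigl\{\pi_2\varphi(b-\bini_j)+\pi_4\varphi(\bini_j)+\pi_5\bar\varphi(\bini_j)\bigr\},\qquad b\in[-1,1].
\]
The pull toward zero depends on $|\bini_j|$, as in the Adaptive Lasso. There is a peak around $\bini_j$, as in the Transfer Lasso. The flat part allows for misspecification. Both ingredients of the Adaptive Transfer Lasso thus reappear in the optimal method, although the optimal prior is not log-concave.

\subsection{Future Work}

Our upper bounds use posterior means under a known prior, and we do not claim that these can be computed in polynomial time. Adaptation to an unknown prior or covariance remains open. The proofs use Gaussian designs and proportional sample sizes, so other designs and the regime $p\gg m+n$ require further arguments. It would also be useful to know the optimal risk when $I(M;\tilde X)$ is a fixed multiple of $mp$.

\section{Conclusion}

In high-dimensional Gaussian regression, the best source-free summary is worth one Gaussian observation of the source parameter, at a noise level set by the source's own prediction error. This determines the optimal risk of transfer through an initial estimator. It also shows that the source data can be worth arbitrarily more than any such estimator.

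\appendix
\section*{Appendices}

\section{Asymptotic Properties for a Single Sample}

This section treats the source and the target at once. Put $\xi=(\tilde C^{1/2}\bsrc,C^{1/2}\btgt)$, and let $\pi$ be its law. After enlarging $K$, Assumption~\ref{as:prior} holds for $\xi$. Let $\theta$ be either block of $\xi$. We consider three kinds of observations:
\begin{itemize}
\item side information $V=\sqrt\gamma\,\tilde C^{1/2}\bsrc+N_0$, for a fixed $\gamma\ge0$;
\item a sample $\D_k$ of $k$ independent rows $(a_i,\,a_i^\top\theta+\varepsilon_i)$, with $a_i\sim\N(0,I/p)$ and $\varepsilon_i\sim\N(0,\sigma^2)$;
\item a direct observation $R_t=\sqrt t\,\theta+N$.
\end{itemize}
After whitening, both of our samples have the form $\D_k$. Independent observations $R_t$ and $R'_s$ are together equivalent to $R_{t+s}$, by sufficiency. Put
\begin{gather*}
\F=(V,\D_k,R_t),\qquad I_k(t)=I(\theta;\D_k,R_t\mid V),\\
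r_k(t)=\E\|\theta-\E[\theta\mid\F]\|^2/p .
\end{gather*}
The \textit{loss} of an estimator $b$ is $\|b-\theta\|^2/p$. The function $r_k$ is nonincreasing and at most $K^2$. The I-MMSE identity~\cite{gsv} and the Gaussian maximum entropy bound give
\begin{align}
I_k'(t)=\frac p2\,r_k(t),\qquad
0\le I_{k+1}(t)-I_k(t)\le\frac12\log\Bigl(1+\frac{r_k(t)}{\sigma^2}\Bigr).
\label{eq:basic}
\end{align}
The increments $I_{k+1}-I_k$ are nonincreasing in $k$, because conditioning reduces entropy.

By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which $I_k(t)/p\to F(\alpha,t)$ whenever $k/p\to\alpha$. The limit $F$ is Lipschitz on $[0,\infty)^2$ and concave in each variable. We work along such a subsequence until Lemma~\ref{lem:formula} identifies $F$. Let $r(\alpha,t)=2\partial_t^+F(\alpha,t)$, which is right-continuous in $t$. Concavity gives
\begin{align}
\liminf r_k(t)\ge r(\alpha,t).
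\label{eq:liminf}
\end{align}
Call $(\alpha,t)$ \textit{regular} if $t>0$ and $\partial_tF(\alpha,t)$ exists. At a regular point, $r_k(t)\to r(\alpha,t)$. For each $\alpha$, all but countably many $t$ give regular points.

\subsection{Concentration}

\begin{lemma}[Exponential Lower Bound]\label{lem:exp}
Let $k/p\to\alpha\ge0$, $t\ge0$, and $\zeta>0$. There is $c>0$ such that, for all large $p$, every randomized estimator $b$ based on $\F$ satisfies
\[
P\bigl(\|b-\theta\|^2/p\le r(\alpha,t)-\zeta\bigr)\le e^{-cp}.
\]
\end{lemma}

\begin{proof}
We first show that log-densities concentrate. A collection of the above observations can be written as $Y=\mathbf A\xi+\mathbf N$, where $\mathbf N$ is standard Gaussian of dimension $d=O(p)$. The matrix $\mathbf A$ consists of the rows $a_i^\top/\sigma$ and of multiples of the identity, each acting on one block of $\xi$. The density of $Y$ given $\mathbf A$, evaluated at $Y$, is $(2\pi)^{-d/2}e^{-S^2/2}$. By the Gibbs variational principle,
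\[
S^2=\min_\nu\Bigl\{\int\|\mathbf N+\mathbf A(\xi-\xi')\|^2\,\nu(d\xi')+2\KL(\nu\|\pi)\Bigr\}.
\]
By Minkowski's inequality, a perturbation of $(\mathbf N,\mathbf A,\xi)$ changes $S$ by at most the largest norm of the change in $\mathbf N+\mathbf A(\xi-\xi')$ over $\|\xi'\|\le K\sqrt p$. For fixed $\xi$, $S$ is therefore $O(1)$-Lipschitz in the standard Gaussian variables $\mathbf N$ and $(\sqrt p\,a_i)_i$. Also, $\E[S\mid\xi]$ is Lipschitz in $\xi$ with constant $\E\|\mathbf A\|_{\rm op}=O(1)$. Gaussian concentration, Assumption~\ref{as:prior}, and $\E S^4=O(p^2)$ now give, for every $\omega>0$ and large $p$,
\begin{align}
P(|S^2-\E S^2|\ge\omega p)\le e^{-c(\omega)p}.
\label{eq:conc}
\end{align}

Write $r=r(\alpha,t)$. Choose $s>0$ with $F(\alpha,t+s)-F(\alpha,t)\ge s(r-\zeta/2)/2$, and put $\omega=s\zeta/16$. Let $R'=\sqrt s\,\theta+N'$, let $g(\cdot\mid\F)$ be its conditional density, and put
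\[
W=-\log g(R'\mid\F)-\tfrac p2\log(2\pi).
\]
Then $\E W=p/2+I_k(t+s)-I_k(t)$, and $2W$ is a difference of two variables of the form $S^2$. Each of the following statements fails with exponentially small probability.
\begin{itemize}
\item $W/p\ge\frac12+\frac s2(r-\zeta/2)-\omega$. This follows from \eqref{eq:conc}.
\item $W\le\frac12\|R'-\sqrt s\,b\|^2+\omega p$. This is Markov's inequality for the ratio of the $\N(\sqrt s\,b,I)$ density to $g(\cdot\mid\F)$.
\item If the loss of $b$ is at most $r-\zeta$, then $\|R'-\sqrt s\,b\|^2/p\le1+s(r-\zeta)+2\omega$. This holds because $N'$ is independent of $(b,\theta)$.
\end{itemize}
If all three hold and the loss is at most $r-\zeta$, then $s\zeta/4\le3\omega$, which is false.
\end{proof}

Let $u=\theta-\E[\theta\mid\F]$ and $\Gamma=\E[uu^\top\mid\F]$. Write $\|\Gamma\|_{(q)}$ for the sum of the $q$ largest eigenvalues of $\Gamma$.

\begin{lemma}[Posterior Geometry]\label{lem:geom}
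Suppose that $k/p\to\alpha$ and $\limsup r_k(t)\le r(\alpha,t)$, as is the case at regular points. Then $\|u\|^2/p\to r(\alpha,t)$ in probability, and $\E\|\Gamma\|_{(q)}=o(p)$ whenever $q=o(p)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:exp}, the negative part of $\|u\|^2/p-r(\alpha,t)$ tends to zero in mean. By the hypothesis, so does the positive part.

Let $\Pi$ project onto $q$ leading eigenvectors of $\Gamma$. Given an additional observation $R'_s$, the estimator $(I-\Pi)\E[\theta\mid\F]+\Pi R'_s/\sqrt s$ shows that
\[
p\,r_k(t+s)\le p\,r_k(t)-\E\|\Gamma\|_{(q)}+q/s .
\]
By \eqref{eq:liminf}, $\limsup\E\|\Gamma\|_{(q)}/p\le r(\alpha,t)-r(\alpha,t+s)$. Let $s\downarrow0$.
\end{proof}

\subsection{The Variational Formula}

It is convenient to use the variable $x=1/(\sigma^2+\rho)$. Then $\ell_\sigma(\rho)=\Lambda(x)$, where $\Lambda(x)=\sigma^2x-1-\log(\sigma^2x)$ is convex on $(0,\infty)$.

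\begin{lemma}[Mutual Information]\label{lem:formula}
Suppose that $I_0(t)/p\to f_0(t)$ for all $t\ge0$. Then, for $\alpha>0$ and $t\ge0$,
\begin{align}
F(\alpha,t)=\min_{x>0}\Bigl\{f_0(t+\alpha x)+\frac\alpha2\Lambda(x)\Bigr\}.
\label{eq:hopf}
\end{align}
Let $\M(\alpha,t)$ be the set of values $\rho=1/x-\sigma^2$ at the minimizers. It is a nonempty compact subset of $[0,\infty)$ and is upper semicontinuous in $(\alpha,t)$. Moreover:\\
(a) $r(\alpha,t)=\min\M(\alpha,t)$, and $\M(\alpha,t)$ is a singleton at regular points.\\
(b) $\M(\alpha,0)$ is a singleton for all but countably many $\alpha$.\\
(c) If $\M(\alpha,t)=\{\rho\}$ and $0\le z<\alpha$, then $\M\bigl(\alpha-z,\,t+z/(\sigma^2+\rho)\bigr)=\{\rho\}$.
\end{lemma}

\begin{proof}
\textit{Step 1.} Let $F$ be differentiable at an interior point $(\alpha,t)$, and write $r=r(\alpha,t)$. Let $u'$ be a conditionally independent copy of $u$ given $\F$. By Lemma~\ref{lem:geom},
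\[
\E\langle u,u'\rangle^2=\E\tr\Gamma^2\le K^2p\,\E\|\Gamma\|_{(1)}=o(p^2),
\]
so $\|u-u'\|^2/p\to2r$ in probability. For a new row $a$ and $z\in\R$,
\begin{multline*}
\E\bigl|\E[e^{iza^\top u}\mid\F,a]-e^{-z^2r/2}\bigr|^2\\
=\E e^{-z^2\|u-u'\|^2/(2p)}-2e^{-z^2r/2}\,\E e^{-z^2\|u\|^2/(2p)}+e^{-z^2r}\to0 .
\end{multline*}
Hence the law of $a^\top u$ given $(\F,a)$ converges weakly in probability to $\N(0,r)$. The increment $I_{k+1}(t)-I_k(t)$ is the expected mutual information of the scalar Gaussian channel with this input law. Mutual information is nonnegative and weakly lower semicontinuous. Fatou's lemma and \eqref{eq:basic} thus show that the increment tends to $\frac12\log(1+r/\sigma^2)$. By concavity in $k$, it also tends to $\partial_\alpha F$. Therefore
\begin{align}
\partial_\alpha F=\tfrac12\log\bigl(1+2\partial_tF/\sigma^2\bigr)\quad\text{almost everywhere}.
\label{eq:hj}
\end{align}

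\textit{Step 2.} For $r\ge0$ we have
\begin{align}
\log(1+r/\sigma^2)=\min_{x>0}\{\Lambda(x)+rx\},
\label{eq:legendre}
\end{align}
with the minimum at $x=1/(\sigma^2+r)$. Let $F^\omega$ be the average of $F(\cdot+\omega w)$ over $w$, under a smooth density with compact support in $(0,1)^2$. It is smooth, concave in $t$, and within $O(\omega)$ of $F$. By \eqref{eq:hj} and \eqref{eq:legendre}, $\partial_\alpha F^\omega\le\Lambda(x)/2+x\,\partial_tF^\omega$ for every $x$. Integrating along $z\mapsto(\alpha-z,t+zx)$ and letting $\omega\to0$ gives ``$\le$'' in \eqref{eq:hopf}.

For the reverse inequality, put $r^\omega=2\partial_tF^\omega\in[0,K^2]$ and
\[
e^\omega=\partial_\alpha F^\omega-\tfrac12\log(1+r^\omega/\sigma^2).
\]
By \eqref{eq:hj}, $e^\omega\to0$ in $L^1$ on bounded sets. For $0\le z\le\alpha$, solve
\[
\dot T(z)=\frac1{\sigma^2+r^\omega(\alpha-z,T(z))},\qquad T(0)=t .
\]
The right side is nondecreasing in $T$, so $\partial T(z)/\partial t\ge1$. The equality case of \eqref{eq:legendre} gives
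\[
F^\omega(\alpha,t)=F^\omega(0,T(\alpha))+\frac12\int_0^\alpha\Lambda(\dot T)\,dz+\int_0^\alpha e^\omega(\alpha-z,T(z))\,dz .
\]
By Jensen's inequality, the first two terms add up to at least the right side of \eqref{eq:hopf} minus $O(\omega)$. Since $\partial T/\partial t\ge1$, the integral of the last term over any bounded interval of $t$ tends to zero. Both sides of \eqref{eq:hopf} are continuous, so \eqref{eq:hopf} follows. In particular, $F$ does not depend on the subsequence.

\textit{Step 3.} The objective in \eqref{eq:hopf} is continuous, is strictly increasing for $x\ge\sigma^{-2}$, and tends to infinity as $x\to0$, locally uniformly in $(\alpha,t)$. This gives the compactness and upper semicontinuity of $\M$.

Let $x$ be a minimizer, with corresponding value $\rho$, and put $T=t+\alpha x$. The smooth function
\[
(\alpha',t')\mapsto f_0(T)+\frac{\alpha'}2\Lambda\Bigl(\frac{T-t'}{\alpha'}\Bigr)
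\]
lies above $F$ near $(\alpha,t)$ and touches it there. Its partial derivatives at that point are $\frac12\log(1+\rho/\sigma^2)$ and $\rho/2$. Hence $r(\alpha,t)\le\rho$, with equality at regular points. Approaching $t$ from the right through regular points shows that $r(\alpha,t)\in\M(\alpha,t)$. This proves (a). Similarly, $\rho$ is determined wherever the concave function $F(\cdot,0)$ is differentiable, which proves (b).

For (c), let $x'$ be a minimizer at $(\alpha-z,t+zx)$, and put $\bar x=\{zx+(\alpha-z)x'\}/\alpha$. The convexity of $\Lambda$ and the optimality of $x'$ give
\begin{align*}
f_0(t+\alpha\bar x)+\tfrac\alpha2\Lambda(\bar x)
&\le f_0\bigl(t+zx+(\alpha-z)x'\bigr)+\tfrac{\alpha-z}2\Lambda(x')+\tfrac z2\Lambda(x)\\
&\le f_0(t+\alpha x)+\tfrac\alpha2\Lambda(x).
\end{align*}
Uniqueness gives $\bar x=x$, and hence $x'=x$.
\end{proof}

\subsection{Converting Rows into a Gaussian Observation}

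\begin{lemma}[Conversion]\label{lem:convert}
In the setting of Lemma~\ref{lem:formula}, suppose that we observe $(V,\D_k)$ with $k/p\to\delta>0$.\\
(i) For every $\zeta>0$, some estimator of norm at most $K\sqrt p$ has loss at most $\max\M(\delta,0)+\zeta$ with probability tending to one.\\
(ii) If $\M(\delta,0)=\{\rho\}$ and $0<t<\delta/(\sigma^2+\rho)$, then there is a randomized statistic $h$ such that the law of $(\xi,h)$ is contiguous to that of $(\xi,R_t)$.
\end{lemma}

\begin{proof}
For $\alpha<\delta$, call $(\alpha,t)$ \textit{reachable} if there is a randomized statistic $h$ such that the law of $(\xi,V,\D_{\lfloor\alpha p\rfloor},h)$ is contiguous to that of $(\xi,V,\D_{\lfloor\alpha p\rfloor},R_t)$. Every $(\alpha,0)$ is reachable. Adding noise shows that reachability is preserved when $t$ decreases.

\textit{Claim.} Let $(\alpha,t)$ be reachable and $0<\epsilon<\alpha$. Suppose that an estimator $b$ based on $(V,\D_{\lfloor(\alpha-\epsilon)p\rfloor},R_t)$ has norm at most $K\sqrt p$ and loss at most $\rho'+o_P(1)$. Then $(\alpha-\epsilon,t+\Delta)$ is reachable whenever $0<\Delta<\epsilon/(\sigma^2+\rho')$.

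Contiguity is transitive and is preserved by kernels, so we may prove the claim as if we held $R_t$ itself. Let $(A,y)$ be the $l\sim\epsilon p$ rows of $\D_{\lfloor\alpha p\rfloor}$ that $b$ does not use. Put
\[
u=\theta-b,\qquad v=\sigma^2+\|u\|^2/p,\qquad e=y-Ab,\qquad w=\Delta p\|e\|^2/l^2 .
\]
Condition on $\xi$ and on the arguments of $b$. Then $e\sim\N(0,vI_l)$, so $P(w<1)\to1$. On this event define
\[
H=\sqrt\Delta\Bigl(b+\frac plA^\top e\Bigr)+\sqrt{1-w}\,N',
\]
and put $H=0$ otherwise. Given $e$ as well, the rows of $A$ are independent Gaussian vectors with means $e_iu/(pv)$ and covariance $\{I-uu^\top/(pv)\}/p$. On $\{w<1\}$, the conditional law of $H$ is therefore
\[
\N\Bigl(\sqrt\Delta\,\theta+\sqrt\Delta\Bigl(\frac{\|e\|^2}{lv}-1\Bigr)u,\ \ I-\frac{w\,uu^\top}{pv}\Bigr).
\]
The shift from $\sqrt\Delta\,\theta$ has norm $O_P(1)$, since $\|e\|^2/v\sim\chi^2_l$ and $\|u\|\le2K\sqrt p$. The covariance differs from $I$ in at most one eigenvalue, which lies between $\sigma^2/(\sigma^2+4K^2)$ and $1$. The conditional relative entropy with respect to $\N(\sqrt\Delta\,\theta,I)$ is thus $O_P(1)$. By \eqref{eq:fano} applied conditionally, the joint law is contiguous to the one in which $H$ is replaced by an independent observation $R'_\Delta$. The statistic $(\sqrt t\,R_t+\sqrt\Delta\,H)/\sqrt{t+\Delta}$ proves the claim.

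(i) The claim with $b=0$ shows that, for $0<\alpha<\delta$, the point $(\alpha,t)$ is reachable for all small $t>0$. Choose such a point that is regular and close to $(\delta,0)$. By Lemma~\ref{lem:formula}, we can arrange that $r(\alpha,t)<\max\M(\delta,0)+\zeta$. By Lemma~\ref{lem:geom}, the posterior mean at this point has loss tending to $r(\alpha,t)$. By contiguity, this remains true when $h$ replaces $R_t$.

(ii) Take a large integer $J$, and put $\epsilon=\delta/J$ and $\alpha_i=\delta-(i+1)\epsilon$. Choose $t_0\in(0,\epsilon)$ such that $(\alpha_0,t_0)$ is reachable and $(\alpha_1,t_0)$ is regular. Write $\M(\alpha_1,t_0)=\{\rho'\}$, and put
\[
t_i=t_0+\frac{i\epsilon}{\sigma^2+\rho'} .
\]
We show by induction, for $i\le J-2$, that $(\alpha_i,t')$ is reachable for all $t'<t_i$. This holds for $i=0$. Suppose that it holds for some $i\le J-3$. Lemma~\ref{lem:formula}(c) gives $\M(\alpha_{i+1},t_i)=\{\rho'\}$. Let $t'\uparrow t_i$ through values at which $(\alpha_{i+1},t')$ is regular. The posterior mean there has limiting loss $r(\alpha_{i+1},t')$, which tends to $\rho'$ by upper semicontinuity. The claim now gives the assertion for $i+1$.

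As $J\to\infty$ we have $\rho'\to\rho$, and hence $t_{J-2}\to\delta/(\sigma^2+\rho)$. A sufficiently large fixed $J$ proves (ii).
\end{proof}

\section{Proofs}

In Appendices~\ref{pf:source}--\ref{pf:equiv} we apply Appendix A to the source, with no side information. Thus $\theta=\tilde C^{1/2}\bsrc$, $A=\tilde X\tilde C^{-1/2}$, $\D=\D_m$, and $f_0=\tilde f$. We write $\sigma$ for $\tilde\sigma$.

\subsection{Proof of Lemma~\ref{lem:source}}\label{pf:source}

The limit of the mutual information is \eqref{eq:hopf} at $(\tilde\delta,0)$. Lemma~\ref{lem:formula}(a) gives $r(\tilde\delta,0)=\tilde\rho$. The estimator in Lemma~\ref{lem:convert}(i) has bounded loss, so that lemma and \eqref{eq:liminf} give
\begin{align}
r_k(0)\to\tilde\rho\quad\text{whenever }k/p\to\tilde\delta .
\label{eq:srcrisk}
\end{align}
This proves the lemma. It also shows that Lemma~\ref{lem:geom} applies at $(\tilde\delta,0)$. \qed

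\subsection{Proof of Theorem~\ref{thm:info}}\label{pf:info}

Since $I(M;A)=o(p^2)$, we can choose integers $q\to\infty$ with $q=o(p)$ and $I(M;A)=o(qp)$. Given $(\D,M)$, draw $\theta_1,\dots,\theta_q$ independently from the posterior of $\theta$ given $\D$. Each triple $(\theta_i,\D,M)$ has the law of $(\theta,\D,M)$. The chain rule and conditional independence give
\begin{align}
I(\theta_1,\dots,\theta_q;A)
&\le I(M;A)+I(\theta_1,\dots,\theta_q;\D\mid M)\nonumber\\
&\le I(M;A)+q\,I(\theta;\D\mid M).
\label{eq:replica}
\end{align}
We bound the left side from below.

Put $u_i=\theta_i-\E[\theta\mid\D]$, $B_0=(u_1,\dots,u_q)$, and $B=B_0(I-\mathbf 1\mathbf 1^\top/q)$. The posterior mean cancels in $B$, so $B$ is a function of $\theta_1,\dots,\theta_q$ alone. Put $\tau=1/(p\sigma^2)$. For fixed $B$ and an independent copy $A'$ of $A$,
\[
\E\exp\{-\|A'B\|_F^2/(2\sigma^2)\}=\det(I+\tau B^\top B)^{-m/2}.
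\]
The Donsker--Varadhan inequality, applied conditionally on $B$, gives
\begin{align}
I(\theta_1,\dots,\theta_q;A)\ge\frac m2\,\E\log\det(I+\tau B^\top B)-\frac{\E\|AB\|_F^2}{2\sigma^2}.
\label{eq:dv}
\end{align}

\textit{The second term.} We have $\E\|AB\|_F^2\le\E\|AB_0\|_F^2=qm\,\E\operatorname{Var}(a_m^\top\theta\mid\D)$. Let $b=\E[\theta\mid\D_{m-1}]$ and $r=r_{m-1}(0)$. The estimator
\[
a_m^\top b+\frac r{\sigma^2+r}\,(\tilde y_m-a_m^\top b)
\]
of $a_m^\top\theta$ has mean squared error $\sigma^2r/(\sigma^2+r)$. By \eqref{eq:srcrisk},
\begin{align}
\frac{\E\|AB\|_F^2}{2\sigma^2}\le\frac{qm}2\Bigl\{\frac{\tilde\rho}{\sigma^2+\tilde\rho}+o(1)\Bigr\}.
\label{eq:second}
\end{align}

\textit{The first term.} The matrix $B_0B_0^\top-BB^\top$ is positive semidefinite of rank at most one, and $\|B_0\|_{\rm op}^2\le4K^2pq$. Eigenvalue interlacing gives
\[
\log\det(I+\tau B^\top B)\ge\log\det(I+\tau B_0^\top B_0)-\log(1+4K^2q/\sigma^2).
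\]
Let $\Pi_i$ project onto the span of $u_1,\dots,u_{i-1}$. The matrix $I+\tau B_0^\top B_0$ is the Gram matrix of the vectors $(\mathbf e_i,\sqrt\tau\,u_i)$, where $\mathbf e_i$ is the $i$-th unit vector of $\R^q$. The squared distance of the $i$-th vector from the span of its predecessors is at least $1+\tau\|u_i\|^2-\tau\|\Pi_iu_i\|^2$. Hence
\[
\log\det(I+\tau B_0^\top B_0)\ge\sum_{i=1}^q\bigl\{\log(1+\tau\|u_i\|^2)-\tau\|\Pi_iu_i\|^2\bigr\}.
\]
Given $\D$, the vector $u_i$ is independent of $\Pi_i$ and has covariance $\Gamma$. Lemma~\ref{lem:geom} gives $\E\|\Pi_iu_i\|^2\le\E\|\Gamma\|_{(q)}=o(p)$, and it gives $\|u_1\|^2/p\to\tilde\rho$ in probability. Therefore
\begin{align}
\E\log\det(I+\tau B^\top B)\ge q\{\log(1+\tilde\rho/\sigma^2)-o(1)\}.
\label{eq:first}
\end{align}

Combining \eqref{eq:replica}--\eqref{eq:first} and dividing by $q$, we obtain
\[
I(\theta;\D\mid M)\ge\frac m2\,\ell_\sigma(\tilde\rho)-o(p).
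\]
Since $I(\theta;M)=I(\theta;\D)-I(\theta;\D\mid M)$, the theorem follows from Lemma~\ref{lem:source}. \qed

\subsection{Proof of Theorem~\ref{thm:equiv}}\label{pf:equiv}

(i) Fix $\gamma<\gamma'<\gamma^*$. Lemma~\ref{lem:convert}(ii) gives a statistic $h'$ such that the law of $(\theta,h')$ is contiguous to that of $(\theta,R_{\gamma'})$. Replace $h'$ by zero when $\|h'\|>(K\sqrt{\gamma'}+2)\sqrt p$. This event has vanishing probability, so contiguity is retained. Put
\[
h=\sqrt{\gamma/\gamma'}\,h'+\sqrt{1-\gamma/\gamma'}\,N',\qquad\bini=\gamma^{-1/2}\tilde C^{-1/2}h .
\]
The law $P$ of $(\theta,h)$ is contiguous to the law $Q$ of $(\theta,R_\gamma)$. The Gaussian maximum entropy bound gives $I(h;\D)\le I(h;h')=O(p)$. This proves (i).

(ii) We first establish two further properties of $h$:
\begin{align}
\KL(P\|Q)=o(p),\qquad I(\theta;h)\ge p\tilde f(\gamma)-o(p).
\label{eq:hprop}
\end{align}
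By construction, $\|h\|^2/p$ is uniformly integrable. The density of $h$ given $\theta$ is at most $\{2\pi(1-\gamma/\gamma')\}^{-p/2}$, so $\log(dP/dQ)\le c_1(p+\|h\|^2)$ for a constant $c_1$. For $\omega>0$, the event $\{\log(dP/dQ)>\omega p\}$ has $Q$-probability at most $e^{-\omega p}$, and hence vanishing $P$-probability. These facts give the first property.

For the second, let $\imath(\theta,h)=\log\{g(h\mid\theta)/g(h)\}$, where $g$ denotes densities under $Q$. Then
\[
I(\theta;h)-\E_P\,\imath=\E_P\KL(P_{\theta\mid h}\|Q_{\theta\mid h})\ge0 .
\]
By \eqref{eq:conc} and the law of large numbers, $\imath/p\to\tilde f(\gamma)$ in $Q$-probability, and so also in $P$-probability. Since $|\imath|\le c_2(p+\|h\|^2)$, the convergence holds in mean under $P$. This proves \eqref{eq:hprop}.

Now generate $M$ and $h$ independently given $\D$. The pair $(M,h)$ is source-free, because $I(M,h;A)\le I(M;A)+I(h;\D)$. Theorem~\ref{thm:info} and \eqref{eq:hprop} give
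\[
I(\theta;M\mid h)=I(\theta;M,h)-I(\theta;h)\le p\{\tilde f(\gamma^*)-\tilde f(\gamma)\}+o(p).
\]
From $G_{\gamma^*}$ we can produce $R_\gamma$ by a linear map and added noise. Let $M'$ be the result of applying the kernel $P_{M\mid h}$ to it. By data processing and the chain rule,
\begin{align*}
\KL(P_{\theta,M}\|P_{\theta,M'})&\le\KL(P\|Q)+I(\theta;M\mid h)\\
&\le p\{\tilde f(\gamma^*)-\tilde f(\gamma)\}+o(p).
\end{align*}
This holds for every $\gamma<\gamma^*$, and $\tilde f$ is continuous. The infimum of the left side over all randomized functions $M'$ of $G_{\gamma^*}$ is therefore $o(p)$. \qed

\subsection{Proof of Theorem~\ref{thm:risk}}\label{pf:risk}

We apply Appendix A to the target, with $\theta=C^{1/2}\btgt$. The side information $V$ is equivalent to $G_\gamma$.

(i) For $\gamma=\gamma^*$ we have $f_0=f$, and $r(\delta,0)=\underline\rho$ by Lemma~\ref{lem:formula}(a). By Lemma~\ref{lem:exp}, every randomized estimator based on $(G_{\gamma^*},X,y)$ has loss at most $\underline\rho-\zeta$ with probability at most $e^{-cp}$. Apply Corollary~\ref{cor:task}(ii).

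(ii) The observation $G_{\gamma^*}$ is equivalent to $G_\gamma$ together with an independent copy of $G_{\gamma^*-\gamma}$. The latter carries at most $pK^2(\gamma^*-\gamma)/2$ nats about $\xi$. Replacing $\gamma^*$ by $\gamma$ thus changes $I_0(t)/p$ by at most $K^2(\gamma^*-\gamma)/2$, uniformly in $t$. Given $\omega>0$, we can therefore fix $\gamma<\gamma^*$ so that
\[
\M(\delta,0)\subset[\underline\rho-\omega,\ \overline\rho+\omega]
\]
along every subsequence on which $I_0/p$ converges. By Lemma~\ref{lem:convert}(i), some estimator $b$ based on $(G_\gamma,X,y)$, of norm at most $K\sqrt p$, has loss at most $\overline\rho+2\omega$ with probability tending to one. The infimum of the failure probability thus tends to zero along a further subsequence of every subsequence, and hence along the whole sequence. Apply Corollary~\ref{cor:task}(i).

(iii) The first assertion is Lemma~\ref{lem:formula}(b). Suppose that $\underline\rho=\overline\rho=\rho$, and let $\bar\theta=\E[\theta\mid G_\gamma,X,y]$. By Lemma~\ref{lem:exp}, its loss is at least $\rho-2\omega$ with probability tending to one. Both losses are bounded, and
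\[
\|b-\bar\theta\|^2=\E\bigl[\|b-\theta\|^2-\|\bar\theta-\theta\|^2\bigm|G_\gamma,X,y,b\bigr].
\]
Hence $\|b-\bar\theta\|^2/p\le5\omega$ with probability tending to one. The loss of $\bar\theta$ is then at most $(\sqrt{\rho+2\omega}+\sqrt{5\omega})^2$ with probability tending to one. Take $\omega$ small and apply Corollary~\ref{cor:task}(i). \qed

\subsection{Proof of Corollary~\ref{cor:price}}\label{pf:price}

Theorem~\ref{thm:risk} identifies $\rho_{\rm free}$ as the optimal risk without the source data. Lemma~\ref{lem:source}, applied to the pooled sample, identifies $\rho_{\rm pool}$. In particular, $\rho_{\rm pool}\le\rho_{\rm free}$.

Here $f(t)=\tilde f(\gamma^*+t)-\tilde f(\gamma^*)$ and $2\tilde f'=\mmse$. The first-order condition in \eqref{eq:hopf} reads $\rho=2f_0'(t+\alpha x)$. It gives \eqref{eq:free}, \eqref{eq:pool}, and $\tilde\rho=\mmse(\gamma^*)$. The function $\mmse$ is strictly decreasing for a nondegenerate law, so $\rho_{\rm free}<\tilde\rho$. If $\rho_{\rm pool}=\rho_{\rm free}$, then the arguments of $\mmse$ in \eqref{eq:free} and \eqref{eq:pool} agree. This forces $\tilde\rho=\rho_{\rm free}$, a contradiction. \qed

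\subsection{Proof of Corollary~\ref{cor:phase}}\label{pf:phase}

Up to a term free of $x$, the objective in \eqref{eq:hopf} for the source is affine in $\sigma^2$ with slope $\tilde\delta x/2$. Its minimum is thus concave in $\sigma^2$, and the minimizer is unique wherever this concave function is differentiable. Hence Assumption~\ref{as:unique} fails for at most countably many $\sigma$.

We next locate the minimizers; for a single sample this recovers the information dimension threshold of \cite{wuverdu}. Suppose that
\[
f_0(t)=\frac d2\log(1+t)+O(1)\quad\text{uniformly for }0\le t\le\alpha/\sigma^2\text{ and }\sigma\le1 .
\]
On $0<x\le\sigma^{-2}$, twice the objective in \eqref{eq:hopf} at $(\alpha,0)$ equals
\[
d\log(1+x)-\alpha\log x+O(1),
\]
up to a term free of $x$. If $\alpha<d$, comparison with $x=1$ shows that all minimizers satisfy $x=O(1)$. Then $\rho$ stays bounded away from zero. If $\alpha>d$, the value at $x$ exceeds the value at $\sigma^{-2}$ by at least $(\alpha-d)\log\{1/(\sigma^2x)\}-O(1)$. Then all minimizers satisfy $x\asymp\sigma^{-2}$, so $\rho=O(\sigma^2)$.

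For the uniform variable $U$ we have $I(U;\sqrt t\,U+N)=\frac12\log(1+t)+O(1)$. Conditioning on the type in \eqref{eq:types} changes a mutual information by at most $\log5$. Therefore
\begin{align*}
\tilde f(t)&=\frac{\tilde\kappa}2\log(1+t)+O(1),\\
f(t)&=\frac{\kappa_0}2\log(1+t)+\frac{\pi_2}2\log\Bigl(1+\frac t{1+\gamma^*}\Bigr)+O(1),
\end{align*}
uniformly in $t$ and $\gamma^*$. If $\tilde\delta<\tilde\kappa$, then $\gamma^*=O(1)$, and $f$ has the above form with $d=\kappa$. If $\tilde\delta>\tilde\kappa$, then $\gamma^*\asymp\sigma^{-2}$, and $f$ has that form with $d=\kappa_0$. This proves (i) and (ii).

For the pooled sample, take $f_0=\tilde f$ and $\alpha=\tilde\delta+\delta$. Lemma~\ref{lem:convert}(i) gives (iii), and Lemma~\ref{lem:exp} gives region (c) of Figure~\ref{fig:phase}. \qed

\end{document}
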